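# A Short Proof of the Distribution-free Bound for Fully Online Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fully online matching with i.i.d. arrivals and type-specific sojourn times. Li, Wang, and Yan bounded the competitive ratio of a linear program (LP)-based algorithm in terms of the means and variances of the sojourn times, for horizons much longer than any sojourn. We give a short, self-contained proof of their theorem, for the same algorithm and every value of its parameter. The proof fixes the arrivals, bounds the probability of a match by a product over independent coins, and averages with Jensen's inequality. It requires only that sojourn times have positive means and finite variances, and it gives a stronger bound with an explicit $O(1/T)$ error for horizon $T$. If every variance is at most the squared mean plus the mean, a suitable parameter gives a ratio of at least $1/(3\sqrt3)>0.192$ as $T\to\infty$. The argument also proves their companion theorem for Poisson arrivals.

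*Key words:* Fully Online Matching, Competitive Ratio, Jensen's Inequality

## 1. Introduction

In the online matching model of Karp et al. (1990), one side of the market is present from the start. In ride-sharing, kidney exchange, and online games, every participant arrives over time and may leave without warning. Li, Wang, and Yan (n.d., 2023) model such markets with i.i.d. arrivals and general sojourn times, and analyze an algorithm $\mathrm{Sam}(\gamma)$ that uses only the means of the sojourn times.

Their main result (Li et al. n.d., Theorem 1) is as follows. Suppose the sojourn time of each type $v$ is integer-valued, has mean $D_v\ge1$ and variance $\mathrm{Var}_v$, and is always much smaller than the horizon. Then for $\gamma\in(0,1]$ the competitive ratio of $\mathrm{Sam}(\gamma)$ is at least

$$\gamma(1-\gamma)\Big(1-\frac\gamma2\Big)\Big(1-\frac\gamma2+\frac\gamma2C\Big),\qquad C=\min_v\frac{D_v-\mathrm{Var}_v}{D_v^2}.\tag{1}$$

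Their proof splits a match into four successive events, estimates each one, sums a geometric series, and bounds the sum by a second-order expansion proved by induction. The delicate point is dependence: the survival of one agent carries information about which other agents are waiting. We show that this dependence never has to be examined.

### 1.1. Our Contributions

1. We prove (1) from a single estimate, Lemma 2, and one averaging step. We use only linearity of expectation and the inequalities of Bernoulli and Jensen. We never condition on a decision of the algorithm.

2. The proof gives more. Put $\kappa=(1-C)/2$. For positive means, finite variances, and $\gamma<1$, the ratio as $T\to\infty$ is at least
$$\gamma\Big(1-\frac\gamma2\Big)(1-\gamma)^{\max\{1,\kappa\}},$$
see Theorem 1. This is always positive and never smaller than (1), see Corollary 1. We also bound the finite-horizon error, which Li et al. (n.d.) neglect.

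3. With sums replaced by integrals, the same proof covers Poisson arrivals and real-valued sojourn times with positive means and finite variances, see Theorem 2. This implies Theorem 4 of Li et al. (n.d.).

### 1.2. Related Work

The closest work is that of Li et al. (n.d., 2023), from which we take the model, the LP, Lemma 1, and the algorithm. These build on Collina et al. (2020), who obtained the ratio $1/8$ for Poisson arrivals and exponential sojourn times.

The journal version (Li et al. 2026) raises the headline constant from $0.155$ to $0.192$. According to Arnosti et al. (2026), this requires each variance to be at most the squared mean. The constant $0.192$ is therefore not new here. We know the journal version only through its abstract and that account, so our comparison of proofs refers to the earlier manuscript.

Arnosti et al. (2026) attain the optimal ratio $1/2$ for Poisson arrivals and exponential sojourn times. They use a different class of policies, and their theorem does not address $\mathrm{Sam}(\gamma)$ or general sojourn distributions.

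Two of our devices are borrowed. Tossing the algorithm's coins in advance, and counting present agents in place of unmatched ones, both appear in Collina et al. (2020). Certifying an edge by the absence of active neighboring edges is standard in contention resolution, as in the matching scheme of Feldman et al. (2016). What we add is the order of the steps: we fix all arrivals first, and then pass to a convex lower bound that can be averaged under any correlation.

## 2. Preliminaries

Let $V$ be a finite set of types. At each time $t=1,\dots,T$, agent $t$ arrives with a type $X_t$ and a sojourn time $S_t\in\{0,1,2,\dots\}$. The pairs $(X_t,S_t)$ are i.i.d., with $\Pr[X_t=x]=p_x>0$. We write $S^x$ for a sojourn time of type $x$ and assume that it has mean $D_x>0$ and finite variance $\mathrm{Var}_x$.

Agents $s<t$ can be matched only if $S_s\ge t-s$. The match earns $w_{X_sX_t}\ge0$, and we say that it has type $(X_s,X_t)$. Matches are irrevocable, and each agent is matched at most once. An agent is *waiting* if it has arrived, has not departed, and is unmatched. The algorithm knows $w$, $p$, and the means, but does not see departures in advance.

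We use the parameters

$$\kappa_x=\frac{\mathbb E[S^x(S^x-1)]}{2D_x^2}\ge0,\qquad \kappa=\max_x\kappa_x,\qquad \Lambda=\max_x\,(1+\kappa_xD_x).$$

Since $\mathbb E[S^x(S^x-1)]=\mathrm{Var}_x+D_x^2-D_x$, we have $\kappa=(1-C)/2$. Also $1+\kappa_xD_x=\mathbb E[S^x(S^x+1)]/(2D_x)$, so $\Lambda\le L$ whenever all sojourn times are at most $L$.

**Competitive ratio.** Let ALG be the expected reward of the algorithm, and let OPT be the expected reward of the best matching in hindsight. We seek lower bounds on ALG/OPT. The long-horizon assumption behind (1) means that terms of order $L/T$ are dropped. We keep track of them.

## 3. Linear Programming Benchmark

For variables $\alpha_{xy}$, $x,y\in V$, write

$$a_x=\sum_{z}\alpha_{zx},\qquad b_x=\frac1{p_x}\sum_zp_z\alpha_{xz}.$$

These represent the fractions of type-$x$ agents matched to earlier and to later agents, respectively. The benchmark of Li et al. (n.d.) is

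$$\mathrm{LP}=\max\Big\{T\sum_{x,y}w_{xy}\,p_y\alpha_{xy}\;:\;a_x+b_x\le1,\ \ 0\le\alpha_{xy}\le p_xD_x\ \text{ for all }x,y\Big\}.\tag{2}$$

Their additional constraint $\alpha_{xy}\le1$ follows from $a_y\le 1$.

**Lemma 1.** $\mathrm{OPT}\le\mathrm{LP}$.

*Proof.* Define $\alpha_{xy}$ so that $Tp_y\alpha_{xy}$ is the expected number of matches of type $(x,y)$ in the best matching. The objective then equals OPT. The expected number of matched type-$x$ agents is $Tp_x(a_x+b_x)$, and this is at most $Tp_x$. The expected number of matchable pairs of type $(x,y)$ is at most $Tp_xp_y\sum_{k\ge1}\Pr[S^x\ge k]=Tp_xp_yD_x$, so $\alpha_{xy}\le p_xD_x$. □

## 4. Approximation Algorithm

Fix an optimal solution $\alpha$ of (2), and put $\theta_{xy}=\alpha_{xy}/(p_xD_x)\in[0,1]$.

> **Algorithm 1: $\mathrm{Sam}(\gamma)$** (Li et al. n.d.)
>
> When an agent of type $y$ arrives, scan the waiting agents in uniformly random order. On reaching an agent of type $x$, match the two with probability $\gamma\theta_{xy}$. Stop at the first match.

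The bound (1) vanishes at $\gamma=1$, so we assume $0<\gamma<1$.

### 4.1. Analysis

We toss all coins in advance. For $r<t$, let

$$\Theta_{rt}=\theta_{X_rX_t}\,\mathbf 1\{S_r\ge t-r\}\in[0,1].$$

Given all types and sojourn times, call each pair $(r,t)$ *active* independently with probability $\gamma\Theta_{rt}$. The algorithm consults each coin at most once and scans in uniformly random order. It therefore has the following equivalent description: agent $t$ is matched to a uniformly random waiting agent $r$ with $(r,t)$ active, if there is one.

**Lemma 2.** *Fix types $x,y$ and times $s<t$, and put $k=t-s$. If the event $H=\{X_s=x,\ X_t=y,\ S_s\ge k\}$ has positive probability, then*

$$\Pr[s\text{ is matched to }t\mid H]\ \ge\ \gamma\Big(1-\frac\gamma2\Big)\theta_{xy}\,f_x(k),\qquad\text{where } f_x(k)=(1-\gamma)^{a_x+(k-1)b_x/D_x}.$$

*Proof.* Let $\mathcal A$ consist of the pairs $(r,s)$ with $r<s$ and the pairs $(s,r)$ with $s<r<t$. Let $\mathcal B$ consist of the pairs $(r,t)$ with $r<t$ and $r\ne s$. The sets $\{(s,t)\}$, $\mathcal A$, and $\mathcal B$ are disjoint. Put $A=\sum_{e\in\mathcal A}\Theta_e$ and $B=\sum_{e\in\mathcal B}\Theta_e$.

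Fix all types and sojourn times so that $H$ holds. Suppose that $(s,t)$ is active, no pair in $\mathcal A$ is active, and $N$ pairs in $\mathcal B$ are active. Then $s$ is still waiting when $t$ arrives, and $t$ picks it with probability at least $1/(1+N)\ge2^{-N}$. The coins are independent, so $s$ is matched to $t$ with probability at least

$$\gamma\theta_{xy}\prod_{e\in\mathcal A}(1-\gamma\Theta_e)\prod_{e\in\mathcal B}\Big(1-\frac\gamma2\Theta_e\Big)\ \ge\ \gamma\theta_{xy}\,(1-\gamma)^{A}\Big(1-\frac\gamma2\Big)^{B}.\tag{3}$$

The second product is the expectation of $2^{-N}$. The inequality is Bernoulli's: $1-c\,\theta\ge(1-c)^\theta$ for $c\in(0,1)$ and $\theta\in[0,1]$.

Now average over the arrivals. Conditioning on $H$ does not change the law of the agents other than $s$ and $t$. Hence

$$\mathbb E\Big[\sum_{r<s}\Theta_{rs}\,\Big|\,H\Big]=\sum_zp_z\theta_{zx}\sum_{r<s}\Pr[S^z\ge s-r]\le\sum_zp_z\theta_{zx}D_z=a_x.$$

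The same computation at $t$ gives $\mathbb E[B\mid H]\le a_y\le1$. For each of the $k-1$ agents $r$ between $s$ and $t$, we have $\mathbb E[\Theta_{sr}\mid H]=\sum_zp_z\theta_{xz}=b_x/D_x$. Thus $\mathbb E[A\mid H]\le a_x+(k-1)b_x/D_x$.

The right side of (3) is a convex function of $(A,B)$, nonincreasing in each argument. Jensen's inequality gives the claim. □

It remains to sum over the pairs of agents.

**Theorem 1.** *Suppose all sojourn times have positive means and finite variances. For every $\gamma\in(0,1)$ and every horizon $T$, Algorithm 1 satisfies*

$$\mathrm{ALG}\ \ge\ \gamma\Big(1-\frac\gamma2\Big)\Big[(1-\gamma)^{\max\{1,\kappa\}}-\frac\Lambda T\Big]\,\mathrm{OPT}.\tag{4}$$

*Proof.* Fix $x,y$. The numbers $q_k=\Pr[S^x\ge k]/D_x$, $k\ge1$, form a probability distribution with

$$\sum_k(k-1)q_k=\frac{\mathbb E[S^x(S^x-1)]}{2D_x}=\kappa_xD_x.$$

There are $(T-k)^+$ pairs $s<t$ with $t-s=k$, and for each of them $\Pr[H]\,\theta_{xy}=p_y\alpha_{xy}q_k$. By Lemma 2, the expected number of matches of type $(x,y)$ is at least $\gamma(1-\gamma/2)\,p_y\alpha_{xy}$ times

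$$\sum_k(T-k)^+q_kf_x(k)\ \ge\ T\sum_kq_kf_x(k)-\sum_kkq_k\ \ge\ T(1-\gamma)^{a_x+\kappa_xb_x}-\Lambda.\tag{5}$$

The first step uses $0\le f_x\le1$, and the second is Jensen's inequality for the convex function $f_x$. Since $a_x+b_x\le1$, we have $a_x+\kappa_xb_x\le\max\{1,\kappa\}$.

Multiplying by $w_{xy}$ and summing over $x,y$ proves (4) with LP in place of OPT. Lemma 1 finishes the proof if the bracket is nonnegative, and otherwise (4) is trivial. □

**Corollary 1** (Li et al. n.d., Theorem 1). *Under the assumptions of Theorem 1, the ratio ALG/OPT is at least the quantity (1) minus $\Lambda/T$. The error is at most $L/T$ if all sojourn times are at most $L$.*

*Proof.* The last factor of (1) equals $1-\gamma\kappa$. With $m=\max\{1,\kappa\}$, it suffices to show that $(1-\gamma)^m\ge(1-\gamma)(1-\gamma\kappa)$. This is clear if $\gamma\kappa\ge1$. Otherwise both factors on the right lie in $(0,1]$. Their product is then at most their minimum $1-\gamma m$, and $1-\gamma m\le(1-\gamma)^m$ by Bernoulli's inequality. □

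**Remark 1.** Some dependence on the horizon is necessary. Take a single type with a fixed sojourn time $D$, a positive reward, and $T=2$. Then $\alpha=1/2$ and $\mathrm{ALG}/\mathrm{OPT}=\gamma/(2D)$, which tends to zero as $D$ grows.

**Remark 2.** Lemma 5 of Li et al. (n.d.) bounds the expected number of waiting type-$z$ agents by $p_zD_z$, conditional on an earlier agent still being unmatched. This intermediate bound need not survive the conditioning. Suppose that $S^z\equiv1$ and $a_z=0$, and that agent $s$, which has sojourn time $2$, can be taken by agent $s+1$ with positive probability. An arrival of type $z$ never takes $s$. So, given that $s$ is waiting at time $s+2$, a type-$z$ agent is waiting with probability greater than $p_z=p_zD_z$. Our proof avoids this issue because $H$ involves no decision of the algorithm, and Jensen's inequality allows $A$ and $B$ to be correlated.

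### 4.2. Specific Distributions

The condition $\kappa\le1$ says that $\mathrm{Var}_v\le D_v^2+D_v$ for all $v$. Under this condition, the limiting bound in (4) is $\gamma(1-\gamma)(1-\gamma/2)$. Substituting its maximizer gives the following result.

**Corollary 2.** *If $D_v>0$ and $\mathrm{Var}_v\le D_v^2+D_v$ for all $v$, then Algorithm 1 with $\gamma=1-1/\sqrt3$ satisfies*

$$\mathrm{ALG}\ge\Big(\frac1{3\sqrt3}-\frac\Lambda T\Big)\mathrm{OPT}.$$

Deterministic, binomial, Poisson, and geometric sojourn times with positive means all satisfy the condition. Since $1/(3\sqrt3)>0.192$, this one choice of $\gamma$ attains, as $T\to\infty$, all the constants in Corollaries 1–4 of Li et al. (n.d.).

## 5. Extension to Continuous Sojourn Time

Now let the types arrive on $[0,T]$ as independent Poisson processes with rates $p_x$. Sojourn times are independent, nonnegative, and real-valued, with type-specific distributions. The LP and the algorithm are unchanged. In this section we redefine

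$$\kappa_x=\frac{\mathbb E[(S^x)^2]}{2D_x^2},\qquad\kappa=\max_x\kappa_x,\qquad\Lambda=\max_x\kappa_xD_x.$$

We use the Mecke formula (Last and Penrose 2017, Chapter 4). For a Poisson process $\eta$ with finite intensity measure $\mu$ and a measurable function $h\ge0$, it states that

$$\mathbb E\sum_{i\ne j\in\eta}h(i,j,\eta)=\iint\mathbb E\,h(i,j,\eta\cup\{i,j\})\,\mu(di)\,\mu(dj).$$

Here each point of $\eta$ records the arrival time, type, and sojourn time of one agent.

**Theorem 2.** *With Poisson arrivals and sojourn times of positive means and finite variances, (4) holds for every $\gamma\in(0,1)$ and $T>0$, with $\kappa$ and $\Lambda$ as redefined above.*

*Proof.* Fix $x,y$, and let $q_k=\Pr[S^x\ge k]/D_x$ for real $k>0$. This is a probability density with mean $\kappa_xD_x$. By the Mecke formula, the expected number of matchable pairs of type $(x,y)$ is

$$p_xp_yD_x\int_0^\infty(T-k)^+q_k\,dk\le Tp_xp_yD_x,$$

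so the proof of Lemma 1 applies.

Next, insert into $\eta$ a type-$x$ agent at time $s$ with sojourn time at least $k$, and a type-$y$ agent at time $t=s+k\le T$. The bound (3) holds for every realization of the other agents. Their intensity gives

$$\mathbb E[A]=\sum_zp_z\theta_{zx}\int_0^s\Pr[S^z\ge s-r]\,dr+k\sum_zp_z\theta_{xz}\le a_x+\frac{kb_x}{D_x},$$

and likewise $\mathbb E[B]\le a_y\le1$. By Jensen's inequality, the inserted agents are matched to each other with probability at least $\gamma(1-\gamma/2)\theta_{xy}g_x(k)$, where $g_x(k)=(1-\gamma)^{a_x+kb_x/D_x}$.

By the Mecke formula again, the expected number of matches of type $(x,y)$ is at least $\gamma(1-\gamma/2)\,p_y\alpha_{xy}$ times

$$\int_0^\infty(T-k)^+q_k\,g_x(k)\,dk\ \ge\ T(1-\gamma)^{a_x+\kappa_xb_x}-\Lambda,$$

where the inequality follows as in (5). We conclude as in Theorem 1. □

Here $\kappa=(1-C)/2$ with $C=\min_v(-\mathrm{Var}_v/D_v^2)$. The proof of Corollary 1 therefore gives (1) with this $C$, up to the error $\Lambda/T$, which is Theorem 4 of Li et al. (n.d.). If $\mathrm{Var}_v\le D_v^2$ for all $v$, then $\kappa\le1$, and $\gamma=1-1/\sqrt3$ again gives the limiting ratio $1/(3\sqrt3)$.

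## 6. Conclusions and Future Work

For sojourn times with positive means and finite variances, the long-horizon guarantee of $\mathrm{Sam}(\gamma)$ follows from one product bound and Jensen's inequality. Our analysis treats every active pair at an agent as a conflict, even when the other endpoint has already been matched. Accounting for such harmless conflicts may give a better ratio for the same algorithm.

## References

Arnosti, Nick, Rad Niazadeh, Pranav Nuti, Felipe Simon. 2026. Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991.

Collina, Natalie, Nicole Immorlica, Kevin Leyton-Brown, Brendan Lucier, Neil Newman. 2020. Dynamic weighted matching with heterogeneous arrival and departure rates. *International Conference on Web and Internet Economics*, 17–30. arXiv:2012.00689.

Feldman, Moran, Ola Svensson, Rico Zenklusen. 2016. Online contention resolution schemes. *Proceedings of the 27th Annual ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1508.00142.

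Karp, Richard M., Umesh V. Vazirani, Vijay V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *Proceedings of the 22nd Annual ACM Symposium on Theory of Computing*, 352–358.

Last, Günter, Mathew Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Li, Zihao, Hao Wang, Zhenzhen Yan. n.d. A distribution-free algorithm for fully online matching with stochastic arrivals and departures. Manuscript submitted to *Operations Research*.

Li, Zihao, Hao Wang, Zhenzhen Yan. 2023. Fully online matching with stochastic arrivals and departures. *Proceedings of the AAAI Conference on Artificial Intelligence*, 37(10), 12014–12021.

Li, Zihao, Hao Wang, Zhenzhen Yan. 2026. Fully online matching with general stochastic arrivals and departures. *Operations Research*, 74(2), 752–769.
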